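# Transfer Learning Without the Source Edges: Minimax Rates and a Depth Parity Law for Graph Convolutional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In graph convolutional regression (GCR), the label of a node depends on features aggregated over its $M$-hop neighborhood. We ask what is lost when a source domain releases its features and labels but not its edges. For Gaussian features and binary labels, we determine the minimax rate for the direction of an $s$-sparse coefficient in $\mathbb R^d$, on every graph and at every depth. Let $W$ be the $n\times n$ convolution matrix, scaled by the signal strength. If the logits have bounded variance and $s\log(ed/s)$ exceeds a power of $\log n$, the rate is
$$\min\Big\{1,\ \frac{n\,s\log(ed/s)}{(\operatorname{tr}W)^2}\Big\}.$$
An estimator that ignores the network attains it, and knowing the graph up to isomorphism does not improve it. On sparse Erdős–Rényi graphs, the edges are therefore worth a constant factor at even depth and a factor of the average degree at odd depth. The lower bound rests on a structural property of symmetrized likelihoods: the score at a node is, up to negligible error, a low-degree piecewise polynomial of that node's own projected feature.

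## 1 Introduction

Node classification on social, citation and biological networks is often limited by a shortage of labels, and a common remedy is to borrow them from a related network. Chen et al. [1] put this practice on a statistical footing. In their GCR model, labels follow a logistic regression on graph-convolved features, and their Trans-GCR procedure begins by fitting this regression on the source. That step requires the source graph. Yet the edges, which may record contacts or transactions, are often what the owner cannot release. *How much can be learned from a source that shares its features and labels but withholds its edges?*

Three lines of work bear on this question.

First, there is theory for convolutional regression. The squared-error rate $s\log d/n$ is proved in [1] for one layer on an Erdős–Rényi (ER) graph. A linear model with transfer is treated in [2], and a nonparametric model in [3]. In all three the graph is observed.

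Second, there is training without edges. Weights trained without message passing often perform well once message passing is switched on [4, 5]. The analysis in [4] concerns tangent kernels and extrapolation, and does not quantify the information lost.

Third, there are permutation mixtures. Hiding the edges leads to an average of likelihoods over relabelings of the graph. Shuffled samples of conditionally independent observations are by now well understood [6, 7, 8]. In GCR, however, one node's label depends on other nodes' features, and a good estimator might exploit this dependence.

To our knowledge, the question has not been studied. Our contributions are as follows.

1. We show that a source without edges has effective sample size $(\operatorname{tr}W)^2/n$. No condition on degrees, mixing or spectral gap is imposed.
2. We derive a parity law in the depth. We also show that on locally tree-like graphs, the loss at even depth is at most of order $M^{3/2}$, although the neighborhoods grow exponentially.
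3. We give a method for bounding the Fisher information of a permutation mixture of dependent data.

## 2 Graph Convolutional Regression Model

Let $A$ be the adjacency matrix of a simple undirected graph on $n\ge3$ nodes. Put $\tilde A=A+I$, let $\tilde D$ be its degree matrix, and let $S=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$. The node features are the rows of $X\in\mathbb R^{n\times d}$. Unmarked vector norms are Euclidean.

### 2.1 Related Work: Simple Graph Convolution

Wu et al. [9] observed that a graph convolutional network can often be replaced by a linear classifier on $S^MX$, where $M\geq 1$ is the number of layers. GCR [1] takes this classifier as the data-generating model, with a sparse coefficient $\beta$.

### 2.2 High-Dimensional Model with Withheld Edges

As in the theory of [1], we consider two classes. Write
$$\theta=\beta/\|\beta\|,\qquad W=\|\beta\|S^M,\qquad \sigma(t)=1/(1+e^{-t}).$$
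Given $X$, the labels $Y_i\in\{-1,1\}$ are independent, with
$$\mathbb P(Y_i=y\mid X)=\sigma\big(y\,(WX\theta)_i\big).\tag{1}$$
The Bayes classifier on any graph depends on $\beta$ only through $\theta$, so $\theta$ is the object to be transferred. Let $\Theta$ be the set of unit vectors with at most $s$ nonzero entries.

We hide the edges in a way that is generous to the analyst. The analyst knows $W$, but the data follow (1) with $W^\Pi=\Pi W\Pi^\top$ in place of $W$, for an unknown permutation matrix $\Pi$. The minimax risks without and with edges are
$$\mathcal R_0=\inf_{\hat\theta}\sup_{\theta\in\Theta,\ \Pi}\mathbb E\|\hat\theta(X,Y)-\theta\|^2,\qquad \mathcal R_1=\inf_{\hat\theta}\sup_{\theta\in\Theta,\ \Pi}\mathbb E\|\hat\theta(X,Y,\Pi)-\theta\|^2 .$$
A lower bound on $\mathcal R_0$ also applies when the depth, the signal strength and the shape of the graph are unknown.

## 3 Transfer Learning

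**Source domain parameter estimation.** Compute
$$\hat\theta\in\operatorname*{argmax}_{v\in\Theta}\ \langle X^\top Y,v\rangle .\tag{2}$$
This keeps the $s$ entries of $X^\top Y$ that are largest in absolute value, and normalizes. It uses neither the graph nor the depth. The estimator is classical for independent single-index data: see Brillinger [10] and Plan and Vershynin [11].

**Target domain classification.** Given target features $X^{(0)}$ and a target convolution $W^{(0)}$, assign node $i$ the label
$$\operatorname{sign}\big((W^{(0)}X^{(0)}\hat\theta)_i\big).\tag{3}$$

## 4 Theoretical Properties

Put $K=s\log(ed/s)$ and $|W|=(W^2)^{1/2}$, and define
$$N_0=\frac{(\operatorname{tr}W)^2}{n}\ \le\ N_*=\frac{(\operatorname{tr}|W|)^2}{n}\ \le\ N_1=\operatorname{tr}W^2 .$$

**Assumption 4.1 (Features).** The entries of $X$ are independent $N(0,1)$ variables, independent of the graph.

**Assumption 4.2 (Logit variance).** $W$ is symmetric with nonnegative diagonal, and $\sum_jW_{ij}^2\le R^2$ for all $i$, where $R\ge1$.

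**Assumption 4.3 (Sparsity).** $2\le s\le d/4$, and $K\ge C_0\log n$ for a sufficiently large constant $C_0=C_0(R)$.

For $W=\|\beta\|S^M$, Assumption 4.2 says only that each logit has variance at most $R^2$. The operator norm of $W$ may be as large as $R\sqrt n$, and the depth may grow with $n$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $R$.

**Theorem 4.4.** *Under Assumptions 4.1–4.3,*
$$c\min\Big\{1,\frac{K}{N_0+\log^4n}\Big\}\ \le\ \mathcal R_0\ \le\ C\min\Big\{1,\frac K{N_0}\Big\},$$
*and the estimator (2) attains the upper bound. In particular, if $\max\{K,N_0\}\ge\log^4n$, then*
$$\mathcal R_0\asymp\min\{1,K/N_0\}.$$

All proofs are in the Appendix. To measure the value of the edges we need a benchmark, which follows from the easier parts of the same proof.

**Proposition 4.5.** *Under Assumptions 4.1–4.3, $\ c\min\{1,K/N_1\}\le\mathcal R_1\le C\min\{1,K/N_*\}$.*

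With the edges, the eigenvalues of $S^M$ can be added in absolute value. Without them, they are added with their signs. At even depth there is no cancellation, while at odd depth it can be almost complete.

**Corollary 4.6 (Parity law).** *Fix $M$. Let $A$ be an ER graph with edge probability $p\to0$, and suppose that $\Delta=np$ satisfies $\Delta/\log n\to\infty$ and $\Delta^M\le n$. Let $W=\Delta^{M/2}S^M$, $2\le s\le d/4$ and $K\ge\log^4n$. Under Assumption 4.1, with probability tending to one over $A$,*
$$\mathcal R_1\asymp\min\{1,K/n\},\qquad \mathcal R_0\asymp\begin{cases}\min\{1,K/n\},&M\text{ even},\\ \min\{1,K\Delta/n\},&M\text{ odd}.\end{cases}$$
*The constants depend only on $M$.*

This scaling keeps the logits of order one, and for $M=1$ it has the same order as the scaling in [1]. At odd depth the effective sample size is $n/\Delta=1/p$. Thus, when $1/p\ll K\ll n$, consistent estimation is possible with the edges and impossible without them.

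The next result is uniform in both degree and depth.

**Corollary 4.7 (Growing depth).** *Let the graph be $\Delta$-regular with $\Delta\ge3$ and girth greater than $2M$. Choose $\|\beta\|$ so that the logits have unit variance. Then $R=1$ and $N_1=n$, and, with absolute constants,*
$$N_0\asymp\begin{cases}nM^{-3/2},&M\text{ even},\\ nM^{-3/2}\min\{1,M^2/\Delta\},&M\text{ odd}.\end{cases}$$

**Corollary 4.8 (Transfer).** *Suppose Assumptions 4.1–4.3 hold and $\max\{K,N_0\}\ge\log^4n$. Consider an unlabeled target with any known graph and depth, independent standard Gaussian features, and a direction $\theta^{(0)}\in\Theta$ satisfying $\|\theta^{(0)}-\theta\|_1\le h$. At any target node, the minimax probability of disagreeing with the Bayes classifier, without the source edges, is of order*
$$\min\{1,\sqrt{K/N_0}+h\}.$$
*The rule (3) attains it.*

**Remark 4.9.** The main difficulty is the lower bound, because the likelihood is a sum of $n!$ terms that do not factor over feature–label pairs. We never expand this sum. We use only that it is analytic in $X\theta$ and symmetric within each label class. These two properties force its score close to a space of dimension $O(\log^3n)$ (Lemma C.1). Viewing a symmetric function of roots as a function of polynomial coefficients is classical; see [12]. The new step is to use this to bound information.

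**Remark 4.10.** The class means of the score need separate treatment. On the complete graph with $W=\mathbf 1\mathbf 1^\top/\sqrt n$, the Fisher information has order $n$ although $N_0=1$. We show that, on any graph, these two directions add only $O(\log n)$ to the relevant Kullback–Leibler bound.

## 5 Discussion

Without its edges, a GCR source is informative, in rate, only through the average weight that the convolution returns to the starting node. Even-depth convolution returns substantial weight along backtracking walks. On a locally tree-like graph, odd-depth convolution can return only by using a self-loop.

Several limitations remain. Firstly, the upper bound is proved for isotropic Gaussian features, although the lower bound holds for any feature class containing them. Secondly, features are independent of the graph, as in [1], and homophily could weaken the parity effect. Thirdly, we treat two classes and a fully labeled source, and we have not optimized the power of $\log n$. Lastly, the results are theoretical, and we report no experiments.

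# Appendix

## A Notation Table

| Notation | Description |
|---|---|
| $\tau$ | $\operatorname{tr}W$, so that $N_0=\tau^2/n$ |
| $u$, $z$ | $u=X\theta\sim N(0,I_n)$, and the logits $z=W^\Pi u$ |
| $m$ | $m(t)=\tanh(t/2)$, applied entrywise to vectors |
| $r$ | the residuals $(Y-m(z))/2$ |
| $I_y$, $n_y$ | the class $\{i:Y_i=y\}$ and its size |
| $P$ | the orthogonal projection onto $\operatorname{span}(\mathbf 1,Y)$ |
| $\mathcal B$ | the event $\{\min_y n_y\ge c_0n\}$, where $c_0=e^{-2R}/4$ |
| $\gamma$, $\gamma_n$ | standard Gaussian measure on $\mathbb R$ and $\mathbb R^n$ |

Given $(u,\Pi)$, the $r_i$ are independent and centered. Each ranges over an interval of length one and has variance $\sigma'(z_i)\le1/4$. Every $W^\Pi$ satisfies Assumption 4.2 and has trace $\tau$.

## B Proof of Theorem 4.4 and Proposition 4.5

### B.1 Upper bounds

By relabeling, take $\Pi=I$. For the theorem let $V=I$. For the proposition let $V=\operatorname{sign}(W)$, defined spectrally with $\operatorname{sign}(0)=1$. In both cases $V$ is symmetric and orthogonal. The numbers $a_i=(WV)_{ii}$ are nonnegative and sum to $\operatorname{tr}W$ or $\operatorname{tr}|W|$, respectively.

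Let $\hat\theta$ maximize $\langle X^\top VY,\cdot\rangle$ over $\Theta$. The matrix $X(I-\theta\theta^\top)$ is independent of $(u,Y)$, and $\|VY\|^2=n$. Hence
$$X^\top VY=H\theta+\sqrt n\,\zeta,\qquad H=u^\top VY,\qquad \zeta\sim N(0,I-\theta\theta^\top).$$
Let $\zeta_*$ be the largest norm of $2s$ coordinates of $\zeta$. Gaussian concentration and a union bound give $\|\zeta_*\|_{L^4}\le C\sqrt K$. Comparing the objective at $\hat\theta$ and $\theta$ gives
$$H\|\hat\theta-\theta\|\le2\sqrt n\,\zeta_*.$$

Put $H_0=\sum_ia_im'(z_i)$ and $U(u)=Vm(Wu)$. Then $\operatorname{div}U=H_0$, so
$$H-H_0=2\langle Vu,r\rangle+\big(\langle u,U\rangle-\operatorname{div}U\big).$$
Conditioning on $u$ shows that the first term has $L^4$ norm at most $C\sqrt n$. For the second, Meyer's inequality [13, Proposition 1.5.4] gives, with an absolute constant,
$$\mathbb E\,(\langle u,U\rangle-\operatorname{div}U)^4\le C\,\mathbb E\big(\|U\|^4+\|\nabla U\|_F^4\big).$$
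Here $\|U\|\le\sqrt n$ and $\|\nabla U\|_F\le R\sqrt n$. Therefore
$$\|H-H_0\|_{L^4}\le C\sqrt n.\tag{4}$$

Since $\|\hat\theta-\theta\|\le2$, we have
$$H_0\|\hat\theta-\theta\|\le2\sqrt n\,\zeta_*+2|H-H_0|,$$
and the right side has $L^4$ norm at most $C\sqrt{nK}$. We may assume $\sum_ia_i>0$. Jensen's inequality and $m'(t)\ge e^{-|t|}/2$ give $\mathbb EH_0^{-4}\le C(\sum_ia_i)^{-4}$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\theta-\theta\|^2\le CnK\Big/\Big(\sum_ia_i\Big)^2 .$$
Together with the trivial bound $4$, this proves both upper bounds.

### B.2 Lower bounds

We prove both lower bounds in a stronger form: for any estimator, at some parameter value, the squared error is at least the stated bound with probability at least $1/4$.

**Hypotheses.** For $1\le k\le N/4$, there is a set of binary vectors of length $N$ and weight $k$, with pairwise Hamming distances at least $k/2$ and log-cardinality at least $ck\log(N/k)$ [14, Lemma 4.10]. Take $k=s-1$ and $N=d-1$, and normalize. This gives a set $\mathcal V$ of $(s-1)$-sparse unit vectors orthogonal to $e_1$, at mutual distances at least $1/\sqrt2$, with $\log|\mathcal V|\ge cK$.

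For $0<\varepsilon\le1/2$ and $v\in\mathcal V$, put
$$\theta_v=\sqrt{1-\varepsilon^2}\,e_1+\varepsilon v,\qquad g=Xe_1,\qquad x=Xv.$$
Under $\theta_v$ we have $u=\sqrt{1-\varepsilon^2}\,g+\varepsilon x$. Let $\mathbb P_v$ be the law of $(X,Y)$, with $\Pi=I$ for the proposition, and with $\Pi$ uniform and independent of $X$ for the theorem.

The law of $(g,Y)$ does not depend on $v$. Let $\mathbb Q$ keep this law and make the other columns of $X$ standard Gaussian, independently of $(g,Y)$. Let $\nu$ be the conditional law of $x$ given $(g,Y)$ under $\mathbb P_v$. The likelihood involves the other columns only through $x$. So for any event $\mathcal C$ of positive probability determined by $Y$,
$$\mathrm{KL}\big(\mathbb P_v(\cdot\mid\mathcal C)\,\big\|\,\mathbb Q(\cdot\mid\mathcal C)\big)=\mathbb E[\mathrm{KL}(\nu\|\gamma_n)\mid\mathcal C].\tag{5}$$

We use two standard inequalities.

* *Fano.* If laws indexed by $\mathcal V$ all have divergence at most $\kappa$ from a common law, every test of $v$ has average error at least $1-(\kappa+\log2)/\log|\mathcal V|$.
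* *Gross* [15]. For $\gamma'=N(0,\Sigma)$ with $\Sigma$ positive definite, $\mathrm{KL}(\nu\|\gamma')\le\frac12\mathbb E_\nu\|\Sigma^{1/2}\nabla\log(d\nu/d\gamma')\|^2$.

An estimate within $\varepsilon/3$ of $\theta_v$ identifies $v$.

**Scores.** Define
$$L^\pi_Y(u)=\prod_i\sigma\big(Y_i(W^\pi u)_i\big),\qquad T=\nabla_u\log L_Y^\Pi(u)=W^\Pi r .$$
By independence of the residuals and Hoeffding's lemma,
$$\mathbb E\|T\|^2\le N_1/4\le R^2n/4,\qquad \mathbb Ee^{\lambda T_i}\le e^{\lambda^2R^2/8}.\tag{6}$$

**With edges.** Here $\nabla\log(d\nu/d\gamma_n)=\varepsilon T$, so $\mathbb E\,\mathrm{KL}(\nu\|\gamma_n)\le\varepsilon^2N_1/8$. Apply (5) without conditioning, and then Fano's inequality with $\varepsilon^2=c\min\{1,K/N_1\}$. This proves Proposition 4.5.

It also proves the theorem when $n<2/c_0^2$, since then $N_1\le C$. From now on, assume $n\ge2/c_0^2$.

**Without edges.** The likelihood, the score and the centered score are now
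$$L_Y=\frac1{n!}\sum_\pi L_Y^\pi,\qquad \bar T=\nabla_u\log L_Y(u)=\mathbb E[T\mid u,Y],\qquad F=(I-P)\bar T .$$
The following lemma is the main step. Its proof is in Appendix C.

**Lemma B.1.** $\ \mathbb E\big[\|F\|^2\mathbf 1_{\mathcal B}\big]\le C(N_0+\log^4n)$.

We first check that $\mathbb P(\mathcal B)\ge1/2$. With probability at least $3/4$, $\|z\|^2\le4R^2n$. In that case, $\sigma(t)\ge e^{-|t|}/2$ and Jensen's inequality give $\sum_i\sigma(yz_i)\ge2c_0n$ for both $y$. Chebyshev's inequality then bounds the conditional probability of $\mathcal B^c$ by $1/(2c_0^2n)\le1/4$.

Fix $(g,Y)$ in $\mathcal B$, so that $P$ has rank two. Let $\gamma'=N(0,I-P+P/n)$. Then
$$\log\frac{d\gamma'}{d\gamma_n}=\log n-\frac{n-1}2\|Px\|^2,\qquad \nabla\log\frac{d\nu}{d\gamma'}=\varepsilon\bar T+(n-1)Px .$$
Gross's inequality for $\gamma'$ gives
$$\mathrm{KL}(\nu\|\gamma_n)\le\log n+\mathbb E_\nu\Big[\frac{\varepsilon^2}2\|F\|^2+\frac{\|\varepsilon P\bar T+(n-1)Px\|^2}{2n}-\frac{n-1}2\|Px\|^2\Big].$$
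Integration by parts gives $\mathbb E_\nu\langle\varepsilon\bar T,Px\rangle=\mathbb E_\nu\|Px\|^2-2$. Expanding the square, we obtain
$$\mathrm{KL}(\nu\|\gamma_n)\le\log n+\mathbb E_\nu\Big[\frac{\varepsilon^2}2\|F\|^2+\frac{\varepsilon^2}{2n}\|\bar T\|^2+\frac12\|Px\|^2\Big].\tag{7}$$

On $\mathcal B$ we have $\|Px\|^2\le C(\langle x,\mathbf 1\rangle^2+\langle x,Y\rangle^2)/n$. Write $x=\varepsilon u+\sqrt{1-\varepsilon^2}\,u'$, where $u'$ is standard Gaussian and independent of $(u,Y)$. Apply (4) with $V=I$, for which $0\le H_0\le\tau/2$. This gives
$$\mathbb E\langle x,Y\rangle^2\le\varepsilon^2\mathbb E\langle u,Y\rangle^2+n\le C(\varepsilon^2\tau^2+n).$$
Also $\mathbb E\langle x,\mathbf 1\rangle^2=n$. Combining these bounds with (6), (7) and Lemma B.1,
$$\mathbb E[\mathrm{KL}(\nu\|\gamma_n)\mid\mathcal B]\le C\varepsilon^2(N_0+\log^4n)+C\log n .$$

Choose $\varepsilon^2=c\min\{1,K/(N_0+\log^4n)\}$. By (5), Fano's inequality and $K\ge C_0\log n$, every test of $v$ has average error at least $1/2$ given $\mathcal B$. Its unconditional average error is therefore at least $1/4$. This proves the lower bound.

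The last assertion of the theorem follows by considering the cases $N_0\ge\log^4n$ and $N_0<\log^4n\le K$. ∎

## C Proof of Additional Lemmas

### C.1 The score is locally a polynomial

Set
$$B=R\sqrt{\log n},\qquad k=\lceil2\log_2n\rceil,\qquad \ell=\frac1{8kB},\qquad \Gamma=\mathbb E\big[e^{\|T\|_\infty/B}\mid u,Y\big].$$
By Jensen's inequality and (6),
$$\mathbb E\,\Gamma^{\log n}\le\mathbb E\,e^{(\log n)\|T\|_\infty/B}\le2n^{9/8}.$$
So the event $\mathcal G=\{\Gamma\le e^4,\ \|T\|_\infty\le4B\}$ satisfies $\mathbb P(\mathcal G^c)\le4n^{-2}$ by Markov's inequality. On $\mathcal G$, Jensen's inequality also gives $\|\bar T\|_\infty\le B\log\Gamma\le4B$.

**Lemma C.1.** *Almost surely on $\mathcal G$, for every class $y$ and every interval $J$ of length at most $\ell$, there is a polynomial $f$ of degree less than $k$ such that*
$$\sup_J|f|\le CB,\qquad |\bar T_i-f(u_i)|\le CB/n\quad\text{for all } i\in I_y\text{ with }u_i\in J .$$

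*Proof.* **Step 1: analyticity.** Let $\zeta\in\mathbb C^n$ satisfy $\|\zeta\|_1\le1/B$. The columns of $W^\pi$ have norm at most $R$, so $\|W^\pi\zeta\|\le1$.

The function $\log\sigma$ is holomorphic on $|\operatorname{Im}t|<3$. Its second derivative, $-1/(4\cosh^2(t/2))$, has modulus at most one on $|\operatorname{Im}t|\le1$. Taylor's formula therefore gives
$$|L^\pi_Y(u+\zeta)|\le L_Y^\pi(u)\exp\big(\|\nabla\log L^\pi_Y(u)\|_\infty/B+1\big).$$
The posterior probability of $\pi$ given $(u,Y)$ is proportional to $L_Y^\pi(u)$. Averaging over $\pi$ yields
$$|L_Y(u+\zeta)|\le e\,\Gamma L_Y(u)\le e^5L_Y(u).\tag{8}$$

**Step 2: divided differences.** If a permutation matrix $Q$ fixes $Y$, then $L^\pi_Y(Qu)=L_Y^{Q^\top\pi}(u)$. Hence $L_Y$ is symmetric in the coordinates indexed by $I_y$.

Take distinct nodes $i_1,\dots,i_j\in I_y$ with values in $J$, where $1\le j\le k+1$. These values are almost surely distinct. Put
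$$\chi(t)=\prod_{a=1}^j(t-u_{i_a}),\qquad \rho=\frac1{2jB}\ge2\ell .$$
For complex $|w|<\rho^j$, let $u(w)$ be $u$ with these $j$ coordinates replaced by the roots of $\chi(t)=w$, counted with multiplicity. Each root lies within $\rho$ of some $u_{i_a}$, and hence within $3\rho/2$ of all of them. Thus $\|u(w)-u\|_1<1/B$ for any ordering of the roots.

By symmetry, $w\mapsto L_Y(u(w))$ is well defined and continuous. It is holomorphic away from the finitely many critical values of $\chi$, and therefore on the whole disc. At $w=0$ the roots are simple and have derivatives $1/\chi'(u_{i_a})$. Cauchy's estimate and (8) give
$$\Big|\sum_{a=1}^j\frac{\bar T_{i_a}}{\chi'(u_{i_a})}\Big|=\frac1{L_Y(u)}\Big|\frac d{dw}L_Y(u(w))\Big|_{w=0}\le e^5\rho^{-j}.\tag{9}$$
The sum on the left is the divided difference of the values $\bar T_{i_a}$ at the points $u_{i_a}$.

**Step 3: interpolation.** By (9), the $j$th term of Newton's interpolation formula is bounded on $J$ by
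$$e^5\rho^{-j}\ell^{j-1}\le4e^5B\,j\,2^{-j}.$$
Let $f$ interpolate $k$ of the pairs $(u_i,\bar T_i)$ with $i\in I_y$ and $u_i\in J$. If there are fewer, use all of them, with $f=0$ if there are none. Summing over $j$ gives $\sup_J|f|\le CB$. At any remaining node, the error is a $(k+1)$st Newton term, so it is at most $CB(k+1)2^{-k}\le CB/n$. ∎

### C.2 Moment bounds under network dependence

In this subsection we condition on $\Pi$ and write $W$ for $W^\Pi$. Let $\mathbb E_i$ integrate over $u_i$ alone. Let $\Phi:\mathbb R\to\mathbb R^q$ be a fixed map whose coordinates are centered and orthonormal in $L^2(\gamma)$. The next lemma is a form of the usual variance bound for a divergence on a product space.

**Lemma C.2.** *Let $\phi:\mathbb R\to[0,1]$ be 1-Lipschitz. Put $\mu_i=\mathbb E_i[\Phi(u_i)\phi(z_i)]$ and $\xi_i=\Phi(u_i)\phi(z_i)-\mu_i$. Then $\|\mu_i\|\le\min\{1,W_{ii}\}$, and for deterministic $a_i$,*
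$$\mathbb E\Big\|\sum_ia_i\xi_i\Big\|^2\le(1+R^2)\,q\sum_ia_i^2 .$$

*Proof.* The variance of $\phi(z_i)$ over $u_j$ alone is at most $\min\{1,W_{ij}^2\}$. Taking $j=i$ and applying Bessel's inequality proves the first claim.

The operators $D_j=I-\mathbb E_j$ are commuting orthogonal projections, and $D_i\xi_i=\xi_i$. Hence $\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\langle D_j\xi_i,D_i\xi_j\rangle$, and
$$\mathbb E\Big\|\sum_ia_i\xi_i\Big\|^2\le\sum_{i,j}a_i^2\,\mathbb E\|D_j\xi_i\|^2 .$$
For $j=i$ the expectation is at most $q$. For $j\ne i$ we have $D_j\xi_i=D_i[\Phi(u_i)D_j\phi(z_i)]$, so it is at most $qW_{ij}^2$. Sum over $j$. ∎

**Lemma C.3.** *Fix $y$, and put $\sigma_i=\sigma(yz_i)$ and $\mu_i=\mathbb E_i[\Phi(u_i)\sigma_i]$. Define*
$$\eta=\sum_{i\in I_y}\Phi(u_i)-\sum_{i=1}^n\mu_i,\qquad b=\sum_{i\in I_y}\Phi(u_i)T_i .$$
*Then $\|\sum_i\mu_i\|\le\tau$, $\ \mathbb E\|\eta\|^2\le Cqn$, and $\mathbb E\|b\|^2\le C(\tau^2+qn)$.*

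*Proof.* We have $\mathbf 1\{Y_i=y\}=\sigma_i+yr_i$. Thus $\eta=\sum_i\xi_i+y\sum_ir_i\Phi(u_i)$, where $\xi_i$ is defined with $\phi(t)=\sigma(yt)$. The first two claims follow from Lemma C.2 and the conditional independence of the $r_i$.

For the third claim, write
$$b=\sum_jr_j\sum_iW_{ij}(\mu_i+\xi_i)+y\sum_{i\ne j}W_{ij}r_ir_j\Phi(u_i)+y\sum_iW_{ii}r_i^2\Phi(u_i).$$
We bound the mean square of each term.

For the first term, condition on $u$ and apply Lemma C.2. The mean square is at most
$$2\sum_j\Big(\sum_i|W_{ij}|W_{ii}\Big)^2+Cqn\le2R^2\tau^2+Cqn,$$
where the last step is the triangle inequality in $\ell_2$.

For the second term, the products $r_ir_j$ over unordered pairs are orthogonal given $u$. The mean square is at most $Cq\sum_{i,j}W_{ij}^2\le Cqn$.

For the third term, write $r_i^2=\sigma'(z_i)+(r_i^2-\sigma'(z_i))$. The centered parts are independent given $u$ and contribute at most $Cqn$. Lemma C.2 with $\phi=\sigma'$ and $a_i=W_{ii}$ bounds the rest by $C(\tau^2+qn)$. ∎

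### C.3 Proof of Lemma B.1

If $\tau\ge c_0n$, then $\mathbb E\|F\|^2\le\mathbb E\|T\|^2\le CN_0$ by (6). So assume $\tau<c_0n$, and set
$$\Lambda=\min\{2\sqrt{\log n},\ c_0n/\tau\}\ge1,$$
with $c_0n/0=\infty$.

Partition $[-\Lambda,\Lambda]$ into $\lceil2\Lambda/\ell\rceil$ equal intervals. Let $\mathcal F$ be spanned by the constants and by the functions that vanish outside $[-\Lambda,\Lambda]$ and are polynomials of degree less than $2k$ on each interval. Let $\Phi$ be an $L^2(\gamma)$-orthonormal basis of the centered functions in $\mathcal F$. Its size is
$$q=2k\lceil2\Lambda/\ell\rceil\le C\log^3n .$$

Let $t_y$ be the average of $T_i$ over $I_y$, and let $T^\circ=(I-P)T$, so that $T_i^\circ=T_i-t_{Y_i}$. On $\mathcal B$ we have $t_y^2\le\|T\|^2/(c_0n)$. Hence (6) gives
$$\mathbb E\|T\|^4\le Cn^2,\qquad \mathbb E[t_y^4\mathbf 1_{\mathcal B}]\le C,\qquad \mathbb E[(T^\circ_i)^4\mathbf 1_{\mathcal B}]\le C .\tag{10}$$
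Since $F=\mathbb E[T^\circ\mid u,Y]$,
$$\mathbb E\big[\|F\|^2\mathbf 1_{\mathcal B}\big]=\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_i\big(2F_iT_i^\circ-F_i^2\big)\Big].\tag{11}$$
Each summand is at most $(T_i^\circ)^2$.

**Exceptional terms.** By (10) and Cauchy–Schwarz, the event $\mathcal G^c$ contributes at most $C$ to (11). In the same way, the nodes with $|u_i|>\Lambda$ contribute at most
$$Cne^{-\Lambda^2/4}\le C(1+N_0).$$
Here we used $e^{-\Lambda^2/4}\le4/\Lambda^2$ in the case $\Lambda=c_0n/\tau$.

**Remaining terms.** Work on $\mathcal B\cap\mathcal G$ and fix $y$. Apply Lemma C.1 on each interval and subtract the class mean of $\bar T$, which has size at most $4B$. This gives a piecewise polynomial $f$ of degree less than $k$, set to zero outside $[-\Lambda,\Lambda]$, such that
$$\|f\|_\infty\le CB,\qquad |F_i-f(u_i)|\le CB/n\quad\text{for } i\in I_y,\ |u_i|\le\Lambda .$$
Up to an error of $CB^2$, the remaining terms of class $y$ therefore sum to
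$$Q_y=2\sum_{i\in I_y}f(u_i)T_i^\circ-\sum_{i\in I_y}f(u_i)^2 .$$
Although $f$ is random, the next two bounds hold pathwise for every such function. Write $\|f\|_\gamma$ for its $L^2(\gamma)$ norm.

*The linear term.* Write $f-\int f\,d\gamma=\langle\alpha,\Phi\rangle$, where $\|\alpha\|\le\|f\|_\gamma$. Because $\sum_{i\in I_y}T_i^\circ=0$,
$$\sum_{i\in I_y}f(u_i)T_i^\circ=\Big\langle\alpha,\ b-t_y\Big(\sum_i\mu_i+\eta\Big)\Big\rangle\le\|f\|_\gamma\big(\|b\|+|t_y|\tau+4B\|\eta\|\big).\tag{12}$$

*The quadratic term.* Since $f^2\in\mathcal F$, we can write $f^2-\|f\|_\gamma^2=\langle\alpha',\Phi\rangle$, where $\|\alpha'\|\le CB\|f\|_\gamma$. Then
$$\sum_{i\in I_y}f(u_i)^2=n_y\|f\|_\gamma^2+\sum_{i=1}^n\langle\alpha',\mu_i\rangle+\langle\alpha',\eta\rangle .$$
Let $\sigma_i(t)$ denote $\sigma_i$ with $u_i$ replaced by $t$. For $|t|\le\Lambda$,
$$|\sigma_i(t)-\mathbb E_i\sigma_i|\le W_{ii}(|t|+1)/4\le W_{ii}\Lambda/2 .$$
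It follows that
$$|\langle\alpha',\mu_i\rangle|=\Big|\int f(t)^2\big(\sigma_i(t)-\mathbb E_i\sigma_i\big)\,d\gamma(t)\Big|\le\tfrac12W_{ii}\Lambda\|f\|_\gamma^2 .$$
Using $n_y\ge c_0n$ and $\tau\Lambda\le c_0n$, we obtain
$$\sum_{i\in I_y}f(u_i)^2\ge\tfrac12c_0n\|f\|_\gamma^2-CB\|f\|_\gamma\|\eta\|.\tag{13}$$

Combine (12) and (13), and maximize over the value of $\|f\|_\gamma$. This gives
$$Q_y\le\frac Cn\big(\|b\|^2+t_y^2\tau^2+B^2\|\eta\|^2\big).$$
The right side no longer involves $f$. By Lemma C.3 and (10), its expectation on $\mathcal B$ is at most $C(N_0+B^2q)\le C(N_0+\log^4n)$. Summing over the two classes completes the proof. ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 4.6

Constants here depend only on $M$. With probability tending to one, all degrees of $\tilde A$ lie in $[\Delta/2,2\Delta]$, by Chernoff's bound. Also $\|A-\mathbb EA\|_{\rm op}\le C\sqrt\Delta$ with probability at least $1-1/n$ whenever $np\ge\log n$ [16, Theorem 5.2].

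On these events, $S$ is within $C/\sqrt\Delta$ of a rank-one matrix in operator norm. It has the eigenvalue $1$, with a unit eigenvector proportional to $(\tilde D_{ii}^{1/2})_i$, whose squared entries are at most $4/n$. All other eigenvalues have modulus at most $C/\sqrt\Delta$. Hence
$$(S^{2M})_{ii}\le4/n+C\Delta^{-M}\le C\Delta^{-M}.$$
So Assumption 4.2 holds with $R=R(M)$, and $N_1\le Cn$. Assumption 4.3 holds for large $n$.

Next, $\operatorname{tr}S^2\ge n/(2\Delta)\to\infty$. Together with the eigenvalue bound, this shows that at least $cn$ eigenvalues have modulus at least $c/\sqrt\Delta$. Therefore
$$\operatorname{tr}|S|^j\ge cn\Delta^{-j/2},\qquad 0\le j\le M.\tag{14}$$
Thus $N_*\asymp N_1\asymp n$. For even $M$ we have $N_0=N_*$.

Now let $M$ be odd. The entries of $S$ are within a factor of two of those of $\tilde A/\Delta$, so $\operatorname{tr}S^j\asymp\Delta^{-j}\operatorname{tr}\tilde A^j$ for $j\le M$. By (14),
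$$\operatorname{tr}\tilde A^M\ge\operatorname{tr}\tilde A^{M-1}\ge cn\Delta^{(M-1)/2}.$$
For the reverse bound, expand $\operatorname{tr}\tilde A^M=\sum_j\binom Mj\operatorname{tr}A^j$, and note that $\operatorname{tr}A=0$.

* For even $j<M$, we have $\operatorname{tr}A^j\le(2\Delta)^j+n(C\sqrt\Delta)^j\le Cn\Delta^{(M-1)/2}$.
* For odd $j$ with $3\le j\le M$, a closed walk of length $j$ contains a cycle, so it uses at least as many edges as vertices. Hence $\mathbb E\operatorname{tr}A^j\le C\Delta^j\le Cn$. By Markov's inequality, $\operatorname{tr}A^j\le n\Delta\le n\Delta^{(M-1)/2}$ with probability tending to one.

Thus $\operatorname{tr}W\asymp n/\sqrt\Delta$ and $N_0\asymp n/\Delta$. Apply Theorem 4.4 and Proposition 4.5. ∎

### D.2 Proof of Corollary 4.7

For $j\le2M$, the girth condition implies that $(\tilde A^j)_{ii}$ equals its value on the $\Delta$-regular tree. This value is $\omega_j=\int(1+t)^j\,d\mu(t)$, where $\mu$ has the Kesten–McKay density [17]
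$$\frac{\Delta\sqrt{a^2-t^2}}{2\pi(\Delta^2-t^2)}\asymp\frac{\sqrt{a^2-t^2}}{a^2},\qquad |t|\le a=2\sqrt{\Delta-1}.$$
Thus $W=\tilde A^M/\sqrt{\omega_{2M}}$, $N_1=n$ and $N_0=n\omega_M^2/\omega_{2M}$.

The substitution $t=a(1-v)$ gives, for $j\ge0$,
$$\int_0^a(1+t)^j\,d\mu\asymp(1+a)^j\int_0^1\Big(1-\frac{av}{1+a}\Big)^j\sqrt v\,dv\asymp\frac{(1+a)^j}{(1+j)^{3/2}}.$$
By symmetry, $\omega_j=\int_0^a[(1+t)^j+(1-t)^j]\,d\mu$. The bracket has order $(1+t)^j$ for even $j$, and order $(1+t)^j\min\{1,j/(1+t)\}$ for odd $j$.

In the odd case, bound the integral above using the last display with exponents $j$ and $j-1$, and below using $t\le a$. For $j\ge1$ we obtain
$$\omega_j\asymp(1+a)^jj^{-3/2}\times\begin{cases}1,&j\text{ even},\\ \min\{1,j/\sqrt\Delta\},&j\text{ odd}.\end{cases}$$
Substituting into $N_0=n\omega_M^2/\omega_{2M}$ proves the claim. ∎

### D.3 Proof of Corollary 4.8

The convolved feature vector of a target node is a nondegenerate isotropic Gaussian. The linear classifiers with unit directions $v$ and $v'$ therefore disagree with probability
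$$\frac{\arccos\langle v,v'\rangle}\pi\in\Big[\frac{\|v-v'\|}\pi,\ \frac{\|v-v'\|}2\Big].$$
The upper bound follows from Theorem 4.4 and $\|\theta^{(0)}-\theta\|\le h$.

For the lower bound, fix the source data and replace any classifier by the nearest linear classifier with direction in $\Theta$, where distance is the probability of disagreement over $X^{(0)}$. This at most doubles its disagreement with the Bayes classifier. It therefore suffices to bound the error of a direction estimator.

Taking $\theta^{(0)}=\theta$, the probability bound in Section B.2 gives the lower bound $c\min\{1,\sqrt{K/N_0}\}$.

Finally, take $\theta=e_1$ and $\theta^{(0)}=e_1\cos t\pm e_2\sin t$, with $t=\min\{h,1\}/2$. Both choices are admissible and give the same law of the observed data. Their Bayes classifiers disagree with probability $2t/\pi$, which gives the lower bound $c\min\{h,1\}$. The larger of the two lower bounds has the stated order. ∎
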